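# Sharp Data Processing Bounds for the Relative (α, β)-Entropy: Rényi Entropy Gain and a Threshold at α = 2

Claude

*Autonomous unpublished manuscript*

**Abstract:** The relative (α, β)-entropy of Ghosh and Basu, also called the logarithmic super divergence, violates the data processing inequality when α ≠ 1. We determine how large the violation can be. For 0 < α ≤ 2, positive densities and a channel bounded on $L_\alpha$, we prove that processing multiplies the divergence by at most $C_{\alpha,\beta}\,\kappa$. Here $\log\kappa$ is |1 − α| times the range of the change in Rényi entropy caused by the channel. We identify the best constant $C_{\alpha,\beta}$ and show that it equals one exactly when α ≤ 1 or α − 1 ≤ β ≤ 1. Our other results concern finite alphabets. The same parameter region is exactly where all binary symmetric channels satisfy the ordinary data processing inequality. For α ≤ 2 and any β, the worst factor for $n$ uses of a non-constant channel is $\kappa^ne^{o(n)}$. For α > 2, no finite factor exists unless the channel is constant or lossless; every other channel has a modulus of continuity with exact exponent 2/α.

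**Keywords:** relative entropy; logarithmic super divergence; data processing inequality; Rényi entropy; contraction coefficient

## 1. Introduction

Data are often grouped, smoothed or observed through noise before they are analysed. The data processing inequality (DPI) states that no such operation increases the Kullback–Leibler divergence between two distributions. It holds more generally for the ϕ-divergences [1] and the Rényi divergences [2]. The amount by which a given channel contracts these measures is the subject of a large literature; see [3,4] and, for the Rényi case, the recent work [5].

Several divergences used in robust inference lie outside this theory. Fix $\alpha>0$ and write $N(p)=\int p^\alpha d\mu$, so that the Rényi entropy of a density $p$ is $\mathcal E_\alpha(p)=(1-\alpha)^{-1}\log N(p)$. For $\beta\in\mathbb R$, put $\gamma=\alpha-\beta$. The relative (α, β)-entropy of Ghosh and Basu [6] is

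$$\mathcal{RE}_{\alpha,\beta}(p,q)=\frac1\gamma\log N(p)-\frac{\alpha}{\beta\gamma}\log\int p^\beta q^\gamma d\mu+\frac1\beta\log N(q),\tag{1}$$

with limits taken when $\beta\gamma=0$. It coincides with the logarithmic super divergence [7]; see also [8,9]. At $\alpha=1$ it is a scaled Rényi divergence. At $\beta=1$ it is the relative α-entropy of mismatched guessing [10,11], known in statistics as the logarithmic density power divergence or gamma-divergence [12,13].

The failure of the DPI is noted in [11] for $\beta=1$ and in [6] for the general family. It is noted in [14] for the associated measure of dependence. We know of no result that quantifies this failure for general channels. This suggests a question: *by how much can a channel increase the relative (α, β)-entropy, and which property of the channel is responsible?*

The answer involves the change in Rényi entropy produced by the channel, summarized in a number $\kappa_\alpha(W)$ defined in Section 2. It also involves the parameter region

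$$\mathbb D=\{0<\alpha\le1,\ \beta\in\mathbb R\}\ \cup\ \{1<\alpha\le2,\ \alpha-1\le\beta\le1\},\tag{2}$$

which is a strip with a triangle attached. All input densities are assumed strictly positive. Our contributions are the following, with items 2–5 referring to finite alphabets.

1. For $\alpha\le2$ and any channel bounded on $L_\alpha$, we prove that $\mathcal{RE}_{\alpha,\beta}(Wp,Wq)\le C_{\alpha,\beta}\,\kappa_\alpha(W)\,\mathcal{RE}_{\alpha,\beta}(p,q)$, along with a finer bound depending on $p$ and $q$. The constant $C_{\alpha,\beta}$ is optimal, and it equals one exactly on $\mathbb D$.
2. On $\mathbb D$, the factor $\kappa_\alpha(W)$ is exact for every channel accompanied by one noiseless bit, and for every non-constant grouping of cells.
3. For $\alpha>2$, a channel that is neither constant nor lossless can turn a small divergence $\tau$ into one of order $\tau^{2/\alpha}$, and no more. For $\alpha\le 2$, in contrast, enough added noise restores the DPI.
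4. All binary symmetric channels satisfy the DPI if and only if $(\alpha,\beta)\in\mathbb D$.
5. For $\alpha\le2$ and every $\beta$, the worst factor for $n$ uses of a non-constant channel has exponential rate exactly $\log\kappa_\alpha(W)$.

Some ingredients come from earlier work. We use Jensen's inequality as in the classical proof of the DPI [1], but apply it to the α-th root of the generator. For $\beta=1$ and $1\le\alpha\le2$, joint convexity of the non-logarithmic divergence itself is known [15,16]; we need the stronger convexity of the root. Minimization over a scale factor links the density power divergence to its logarithmic version in [17]. For lossless channels and $\beta=\alpha$, our argument reduces to the perturbation argument of Holley and Stroock [18].

## 2. The Entropy Gain of a Channel

### 2.1. Definitions

Let $(\Omega,\mu)$ and $(\Omega',\nu)$ be σ-finite measure spaces. A channel $W$ is a jointly measurable family of ν-densities $W_x=w(\cdot|x)$. It acts on non-negative functions by

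$$Wr(y)=\int w(y|x)r(x)\,d\mu(x).$$

We call $p$ *admissible* if it is positive and integrable and $N(p)<\infty$. We discard the outputs $y$ at which $w(y|\cdot)$ vanishes almost everywhere, so that $Wp>0$ for admissible $p$.

Expression (1) is unchanged when either argument is multiplied by a positive constant, so the arguments need not be normalized. We recall from [6] that

$$\mathcal{RE}_{\alpha,\beta}(p,q)=\mathcal{RE}_{\alpha,\gamma}(q,p),\qquad \mathcal{RE}_{\alpha,0}(p,q)=\frac{\int q^\alpha\log(q/p)\,d\mu}{N(q)}+\frac1\alpha\log\frac{N(p)}{N(q)}.\tag{3}$$

Subscripts are dropped when they are clear.

**Definition 1** (Gain of a Channel)**.** *For $r\ge0$ with $0<N(r)<\infty$, put $G_W(r)=N(Wr)/N(r)$. Define*

$$M(W)=\sup_rG_W(r),\qquad m(W)=\inf_rG_W(r),\qquad \kappa_\alpha(W)=\frac{M(W)}{m(W)}.$$

*The channel is bounded on $L_\alpha$ if $M(W)<\infty$.*

By monotone convergence, both extremes may be taken over probability densities. For these, $\log G_W(r)=(1-\alpha)\Delta(r)$, where $\Delta(r)=\mathcal E_\alpha(Wr)-\mathcal E_\alpha(r)$ is the entropy gain. Thus $\kappa_1(W)=1$, and for $\alpha\neq1$,

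$$\log\kappa_\alpha(W)=|1-\alpha|\,\big[\sup\Delta-\inf\Delta\big].\tag{4}$$

A *finite channel* has finite alphabets with counting measures and at least two inputs. For such a channel, $0<m(W)\le M(W)<\infty$ by compactness. It is *constant* if all the $W_x$ are equal, and *lossless* if they have disjoint supports. A lossless channel is *balanced* if $N(W_x)$ does not depend on $x$.

**Definition 2** (Data Processing Coefficient)**.** *For a finite channel,*

$$\eta_{\alpha,\beta}(W)=\sup\frac{\mathcal{RE}_{\alpha,\beta}(Wp,Wq)}{\mathcal{RE}_{\alpha,\beta}(p,q)},$$

*where the supremum is over distinct positive probability vectors. The DPI holds for $W$ if $\eta_{\alpha,\beta}(W)\le1$.*

**Proposition 1.** *For finite channels and $\alpha\ne1$, the following hold.*

1. *$\kappa_\alpha(W\otimes W')=\kappa_\alpha(W)\kappa_\alpha(W')$.*
2. *If $W$ is doubly stochastic, then $\log\kappa_\alpha(W)=|1-\alpha|\max_x\mathcal E_\alpha(W_x)$.*
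3. *$\kappa_\alpha(W)=1$ if and only if $W$ is lossless and balanced.*

**Proof.** Apply $W$ in one coordinate and then $W'$ in the other. This places $G_{W\otimes W'}$ between $m(W)m(W')$ and $M(W)M(W')$, and product inputs attain both values.

For $\alpha>1$, superadditivity of $t^\alpha$ gives

$$N(Wr)\ge\sum_xr(x)^\alpha N(W_x),\tag{5}$$

so $m(W)=\min_xN(W_x)$. If $W$ is doubly stochastic, Jensen's inequality gives $G_W\le1$, with equality at constants. Both inequalities reverse for $\alpha<1$, and item 2 follows.

If $G_W$ is constant, then $N(W_x)$ is constant and (5) is an equality at $r\equiv1$. Strict superadditivity or subadditivity then forces disjoint supports. The converse is immediate. □

Item 3 is an elementary case of Lamperti's description of the isometries of $L_\alpha$ [19].

### 2.2. Relation with the S-Divergence

The non-logarithmic counterpart of (1) is the S-divergence, or alpha-beta divergence [8,20],

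$$S(p,q)=\int q^\alpha\phi_\beta(p/q)\,d\mu,\qquad \phi_\beta(t)=\frac{\beta t^\alpha+\gamma-\alpha t^\beta}{\beta\gamma}.$$

The limiting generators are $\phi_0(t)=(t^\alpha-1)/\alpha-\log t$ and $\phi_\alpha(t)=t^\alpha\log t-(t^\alpha-1)/\alpha$. In every case $\phi_\beta(t)>0$ for $t\ne1$, and

$$\phi_\beta(1)=\phi_\beta'(1)=0,\qquad \phi_\beta''(1)=\alpha,\qquad \phi_\gamma(t)=t^\alpha\phi_\beta(1/t).\tag{6}$$

Define an intermediate function $r_{p,q}$ and a number $\lambda\ge0$ by

$$(r_{p,q},\ \lambda)=\begin{cases}(q,\ -\beta)&\text{if }\beta\le0,\\ (p^{\beta/\alpha}q^{\gamma/\alpha},\ \beta\gamma/\alpha)&\text{if }0<\beta<\alpha,\\ (p,\ -\gamma)&\text{if }\beta\ge\alpha.\end{cases}$$

Let $\rho(z)=(e^{\lambda z}-1)/\lambda$, with $\rho(z)=z$ when $\lambda=0$. This function is increasing and convex, with $\rho(0)=0$ and $\rho(z)\geq z$.

**Lemma 1.** *For admissible $p$ and $q$, the following identity holds in $[0,\infty]$:*

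$$\rho\big(\mathcal{RE}(p,q)\big)=\inf_{s>0}\frac{S(sp,q)}{N(r_{sp,q})}.\tag{7}$$

*In particular, $\mathcal{RE}(p,q)\le S(p,q)/N(r_{p,q})$.*

**Proof.** Write $A=N(p)$, $B=N(q)$ and $J=\int p^\beta q^\gamma d\mu$. For $\beta\gamma\ne0$,

$$S(sp,q)=\frac{s^\alpha A}{\gamma}+\frac B\beta-\frac{\alpha s^\beta J}{\beta\gamma}.$$

Let $\beta<0$. If $J=\infty$, both sides of (7) are infinite. Otherwise the minimum occurs at $s^\gamma=J/A$ and equals

$$\frac{B-J^{\alpha/\gamma}A^{-\beta/\gamma}}{\beta}=B\rho(\mathcal{RE}).$$

For $\beta=0$, we have $S(sp,q)=(s^\alpha A-B)/\alpha-B\log s+\int q^\alpha\log(q/p)\,d\mu$. The minimum occurs at $s^\alpha=B/A$ and equals $B\,\mathcal{RE}$. The case $\beta\ge\alpha$ follows from these two by (3) and (6).

For $0<\beta<\alpha$, put $a=\beta/\alpha$. The ratio in (7) is

$$\frac1\lambda\left[\frac{as^\alpha A+(1-a)B}{s^\beta J}-1\right].$$

By the arithmetic–geometric mean inequality, the inner fraction has minimum $A^aB^{1-a}/J=e^{\lambda\mathcal{RE}}$. □

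We also need a local formula on finite alphabets. Expression (1) is α times the second divided difference of $b\mapsto\log\sum p^bq^{\alpha-b}$ at the nodes $0,\beta,\alpha$. Hence, for some ξ in the convex hull of these nodes,

$$\mathcal{RE}(p,q)=\frac\alpha2\operatorname{Var}_{\pi_\xi}\!\Big(\log\frac pq\Big),\qquad \pi_\xi\propto p^\xi q^{\alpha-\xi}.\tag{8}$$

## 3. A Data Processing Bound for the Relative (α, β)-Entropy

### 3.1. The Main Inequality

Put $\psi=\phi_\beta^{1/\alpha}$, and let $\chi$ be the greatest convex minorant of ψ on $(0,\infty)$. Define

$$C_{\alpha,\beta}=\sup_{t\ne1}\left(\frac{\psi(t)}{\chi(t)}\right)^\alpha\in[1,\infty].\tag{9}$$

Theorem 2 will show that this constant is finite exactly when $\alpha\le2$.

**Theorem 1** (Data Processing Bound)**.** *Suppose that $C_{\alpha,\beta}<\infty$ and that $W$ is bounded on $L_\alpha$. Then, for all admissible $p$ and $q$,*

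$$\mathcal{RE}_{\alpha,\beta}(Wp,Wq)\le C_{\alpha,\beta}\,\frac{M(W)}{G_W(r_{p,q})}\,\mathcal{RE}_{\alpha,\beta}(p,q).\tag{10}$$

*The factor on the right is finite and is at most $C_{\alpha,\beta}\,\kappa_\alpha(W)$.*

**Proof.** We first show that

$$S(Wp,Wq)\le C_{\alpha,\beta}\,M(W)\,S(p,q).\tag{11}$$

Assume $S(p,q)<\infty$ and put $d=q\,\chi(p/q)\ge0$. Since $\chi\le\psi$, we have $N(d)\le S(p,q)$. For almost every $y$, Jensen's inequality for the probability measure $w(y|x)q(x)\,d\mu(x)/Wq(y)$ gives

$$Wq\cdot\chi\!\left(\frac{Wp}{Wq}\right)\le Wd.\tag{12}$$

As $\phi_\beta\le C_{\alpha,\beta}\chi^\alpha$, it follows that

$$S(Wp,Wq)\le C_{\alpha,\beta}N(Wd)\le C_{\alpha,\beta}M(W)N(d).$$

This proves (11).

Next, $r_{Wp,Wq}\ge Wr_{p,q}$. This is Hölder's inequality when $0<\beta<\alpha$, and an equality otherwise. Therefore

$$N(r_{Wp,Wq})\ge G_W(r_{p,q})\,N(r_{p,q}).\tag{13}$$

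Let $K=C_{\alpha,\beta}M(W)/G_W(r_{p,q})$. Then $1\le K<\infty$, and $K$ is unchanged when $p$ is replaced by $sp$. Divide (11) by (13) for the pair $(sp,q)$ and take the infimum over $s$. By Lemma 1 and the convexity of ρ,

$$\rho\big(\mathcal{RE}(Wp,Wq)\big)\le K\rho\big(\mathcal{RE}(p,q)\big)\le\rho\big(K\,\mathcal{RE}(p,q)\big).$$

Since ρ is strictly increasing, (10) follows. □

### 3.2. Dependence on the Tuning Parameters

We write $f\asymp g$ when the ratio of the two functions lies between two positive constants.

**Lemma 2.** *Let $\sigma=\max(1,2/\alpha)$. There is a convex function $\chi_0\ge0$ on $(0,\infty)$ such that $\chi_0(t)\asymp|t-1|^\sigma$ on $[1/2,2]$ and $\chi_0\asymp\psi$ outside this interval.*

**Proof.** Let $L_\beta(u)$ equal $1$, $(1+\log u)^{1/\alpha}$ or $u^{\beta/\alpha-1}$, according as $\beta<\alpha$, $\beta=\alpha$ or $\beta>\alpha$. Put $\zeta_\beta=0$ on $(0,1]$ and

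$$\zeta_\beta(t)=\int_1^t\min(u-1,1)^{\sigma-1}L_\beta(u)\,du,\qquad t>1.$$

The integrand is non-negative and non-decreasing, so $\zeta_\beta$ is convex. It has order $(t-1)^\sigma$ on $[1,2]$. As $t\to\infty$, both $\zeta_\beta$ and ψ have order $t$, $t(\log t)^{1/\alpha}$ or $t^{\beta/\alpha}$ in the three respective cases.

The operation $f(t)\mapsto tf(1/t)$ preserves convexity. By (6), the function $\chi_0(t)=\zeta_\beta(t)+t\,\zeta_\gamma(1/t)$ has the required properties. □

**Theorem 2** (The Three Parameter Regions)**.** *Let $\alpha>0$ and $\beta\in\mathbb R$.*

(i) *$C_{\alpha,\beta}<\infty$ if and only if $\alpha\le2$.*

(ii) *$C_{\alpha,\beta}=1$ if and only if $(\alpha,\beta)\in\mathbb D$.*

**Proof of Part (i).** By (6), $\psi(t)\asymp|t-1|^{2/\alpha}$ on $[1/2,2]$. If $\alpha\le2$, Lemma 2 gives $\chi_0\asymp\psi$ everywhere. A small multiple of $\chi_0$ is then a convex minorant of ψ, so $C_{\alpha,\beta}<\infty$.

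If $\alpha>2$, note that χ is locally Lipschitz and vanishes at $1$. Hence $\psi/\chi\to\infty$ as $t\to1$. □

**Proof of Part (ii).** The constant equals one exactly when ψ is convex.

*The Case $\alpha\le1$.* The function $f(u)=\phi_\beta(u^{1/\alpha})$ has $f''(u)=u^{-\gamma/\alpha-1}/\alpha>0$. This settles $\alpha=1$.

For $\alpha<1$, write $f$ as the supremum of the positive parts of its tangent lines. The tangent at $u_0\ne1$ vanishes at a point $c$ between $1$ and $u_0$. Thus ψ is a supremum of positive multiples of the functions

$$(t^\alpha-c)_+^{1/\alpha}\quad\text{and}\quad(c-t^\alpha)_+^{1/\alpha},\qquad c>0.$$

Their derivatives are $(1-ct^{-\alpha})_+^{1/\alpha-1}$ and $-(ct^{-\alpha}-1)_+^{1/\alpha-1}$. Both are non-decreasing, so ψ is convex.

*The Case $\alpha>1$, $\beta\le1$, $\gamma\le1$.* Here $\beta,\gamma>0$. Writing $\phi=\phi_\beta$, we have

$$\phi'=\frac\alpha\gamma\big(t^{\alpha-1}-t^{\beta-1}\big),\qquad \phi''=\frac\alpha\gamma\big((\alpha-1)t^{\alpha-2}+(1-\beta)t^{\beta-2}\big).$$

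Substitute these in $\psi''=\alpha^{-2}\phi^{1/\alpha-2}[\alpha\phi\phi''-(\alpha-1)\phi'^2]$. For $t\ne1$ this gives

$$\psi''(t)=\frac{t^{2\beta-2}\phi^{1/\alpha-2}}{\beta\gamma}\Big[(1-\gamma)t^{\gamma}+(\alpha-1)t^{\gamma-\beta}+(1-\beta)t^{-\beta}-1\Big].\tag{14}$$

The three weights $1-\gamma$, $\alpha-1$ and $1-\beta$ are non-negative and sum to one. The weighted mean of the exponents is

$$(1-\gamma)\gamma+(\beta+\gamma-1)(\gamma-\beta)-(1-\beta)\beta=0.$$

The arithmetic–geometric mean inequality therefore makes the bracket in (14) non-negative. So ψ is convex on each side of $1$. It is continuous and attains its minimum at $1$, hence it is convex on $(0,\infty)$.

*The Remaining Case.* Suppose $\alpha>1$ and $\beta>1$. Then $\phi_\beta(0+)=1/\beta$ and $\phi_\beta'(0+)=0$, so $\psi(0+)>0$ and $\psi'(0+)=0$. A convex ψ would be non-decreasing, which contradicts $\psi(1)=0$. The case $\alpha>1$, $\gamma>1$ follows by (6). □

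**Remark 1.** *At $\alpha=1$, Theorems 1 and 2 give the usual DPI. Two sides of the triangle in (2), namely $\beta=1$ and $\beta=\alpha-1$, already appear in [6] for another reason. They are the lines on which quasi-convexity, in the first and second argument respectively, is obtained there without a power transformation.*

### 3.3. Sharpness

Our lower bounds place most of the mass where the gain is small. The difference between the two distributions is placed where the gain is large.

**Lemma 3.** *Suppose that the inputs of a finite channel split into non-empty sets $\Omega_0$ and $\Omega_1$ with disjoint sets of possible outputs. Let $u$ be positive on $\Omega_0$, and let $p\ne q$ be positive on $\Omega_1$, all extended by zero. Then*

$$\eta_{\alpha,\beta}(W)\ge\frac{S(Wp,Wq)}{G_W(u)\,S(p,q)},\tag{15}$$

*where $S$ is computed on $\Omega_1$ and its outputs. Moreover, $\eta_{\alpha,\beta}(W)\ge G_W(v)/G_W(u)$ for all non-zero $u,v\ge0$ supported in $\Omega_0$ and $\Omega_1$, respectively.*

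**Proof.** Expanding the logarithms in (1) or (3) gives, as $\epsilon\downarrow0$,

$$\mathcal{RE}(u+\epsilon p,\,u+\epsilon q)=\epsilon^\alpha\frac{S(p,q)}{N(u)}+O(\epsilon^{2\alpha}).$$

The same expansion holds at the output, and (15) follows. For the last claim, take $(p,q)=(2v,v)$, so that $S(p,q)=\phi_\beta(2)N(v)$. Zero entries are then allowed by the continuity of $G_W$. □

**Theorem 3** (Exact Coefficients)**.** *Let $W$ be a finite channel.*

1. *If $(\alpha,\beta)\in\mathbb D$ and $\mathrm{id}_2$ is the noiseless binary channel, then $\eta_{\alpha,\beta}(W\otimes\mathrm{id}_2)=\kappa_\alpha(W)$.*
2. *If $(\alpha,\beta)\in\mathbb D$ and $W$ is a non-constant deterministic map whose largest fibre has $k$ elements, then $\eta_{\alpha,\beta}(W)=\kappa_\alpha(W)=k^{|1-\alpha|}$.*
3. *If $W$ is lossless, then $\eta_{\alpha,\beta}(W)=\kappa_\alpha(W)$ for all $\alpha>0$ and $\beta\in\mathbb R$.*

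**Proof.** For item 1, Theorems 1 and 2 and Proposition 1 give the upper bound. For the lower bound, split the inputs by the value of the bit. Apply Lemma 3 with a minimizer of $G_W$ on one part and a maximizer on the other.

For item 2, $G_W(r)$ is a weighted average over the fibres of $(\sum r)^\alpha/\sum r^\alpha$, and each such ratio lies between $1$ and $k^{\alpha-1}$. The indicator of a largest fibre attains $k^{\alpha-1}$. A point mass in another fibre attains $1$. Theorem 1 and Lemma 3 now give matching bounds.

For item 3, disjointness of the supports gives

$$S(Wp,Wq)=\sum_xN(W_x)\,q(x)^\alpha\phi_\beta\big(p(x)/q(x)\big)\le M(W)S(p,q).$$

So the proof of Theorem 1 applies with $1$ in place of $C_{\alpha,\beta}$. The extremes of $G_W$ are attained at two distinct point masses, and Lemma 3 gives equality. □

**Theorem 4** (Optimality of the Constant)**.** *For all $\alpha>0$ and $\beta\in\mathbb R$, the supremum of $\eta_{\alpha,\beta}(W)/\kappa_\alpha(W)$ over finite channels equals $C_{\alpha,\beta}$.*

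**Proof.** The upper bound is Theorem 1, and for $\alpha\le1$ the identity channel attains it.

Let $\alpha>1$. Choose positive $t_1,t_2\ne1$ and positive weights with $\theta_1+\theta_2=1$. Put

$$t=\theta_1t_1+\theta_2t_2,\qquad \Sigma=\theta_1\psi(t_1)+\theta_2\psi(t_2),\qquad w_i=\big(\theta_i\psi(t_i)/\Sigma\big)^{1-1/\alpha}.$$

Fix an integer $l$ with $l^{1-\alpha}\le\min_iw_i^\alpha$, and define a channel on $\{0,1,2\}$ as follows. Input $0$ is spread uniformly over $l$ outputs of its own. Input $i\in\{1,2\}$ goes to a shared output with probability $w_i$, and is otherwise spread uniformly over $n$ outputs of its own. Then

$$N(Wr)=l^{1-\alpha}r_0^\alpha+(w_1r_1+w_2r_2)^\alpha+n^{1-\alpha}\sum_{i=1,2}(1-w_i)^\alpha r_i^\alpha.$$

Since $\sum_i w_i^{\alpha/(\alpha-1)}=1$, Hölder's inequality gives $M(W)\le1+n^{1-\alpha}$. By (5), $m(W)=l^{1-\alpha}$, attained at input $0$.

Take $q_i=\theta_i/w_i$ and $p_i=t_iq_i$. Then $S(p,q)=\Sigma^\alpha$, while the shared output alone contributes $\psi(t)^\alpha$ to $S(Wp,Wq)$. By (15),

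$$\frac{\eta_{\alpha,\beta}(W)}{\kappa_\alpha(W)}\ge\frac{1}{1+n^{1-\alpha}}\left(\frac{\psi(t)}{\Sigma}\right)^\alpha.$$

Let $n\to\infty$. The value $\chi(t)$ is the infimum of Σ over two-point representations of $t$, and the restriction $t_i\ne1$ is removed by continuity. Taking the supremum gives (9). □

## 4. Channels That Satisfy the Data Processing Inequality

### 4.1. The Threshold at α = 2

For $\alpha>2$, Theorem 4 rules out a universal constant. We now show that the failure occurs for each individual channel, apart from the two trivial types. Define

$$\omega_W(\tau)=\sup\{\mathcal{RE}(Wp,Wq):\ p,q>0,\ \mathcal{RE}(p,q)\le\tau\}.$$

**Theorem 5** (The Case α > 2)**.** *Let $\alpha>2$ and $\beta\in\mathbb R$. If a finite channel $W$ is neither constant nor lossless, then*

$$\omega_W(\tau)\asymp\tau^{2/\alpha}\quad\text{as }\tau\downarrow0,$$

*with constants depending on $W$, α and β. In particular, $\eta_{\alpha,\beta}(W)=\infty$. A finite channel therefore satisfies the DPI if and only if it is constant, or lossless and balanced.*

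**Proof.** *Upper bound.* Normalize so that $N(p)=N(q)=1$, and suppose $\mathcal{RE}(p,q)\le\tau$. Then $S(p,q)=(1-e^{-b\,\mathcal{RE}})/b$ with $b=\beta\gamma/\alpha$, read as $\mathcal{RE}$ when $b=0$. For small τ we thus have $S(p,q)\le2\tau$ and $N(r_{p,q})\ge1/2$.

By Lemma 2, there is a constant $c$ with $\chi_0^\alpha\le c\,\phi_\beta$ and $\phi_\beta\le c(\chi_0^\alpha+\chi_0^2)$. Put $d=q\,\chi_0(p/q)$, so that $N(d)\le2c\tau$. Inequality (12) also holds for $\chi_0$. Together with Hölder's inequality, it gives

$$\begin{aligned}S(Wp,Wq)&\le c\Big[N(Wd)+\sum(Wq)^{\alpha-2}(Wd)^2\Big]\\&\le c\Big[N(Wd)+N(Wq)^{1-2/\alpha}N(Wd)^{2/\alpha}\Big]=O(\tau^{2/\alpha}).\end{aligned}$$

Lemma 1 and (13) give $\mathcal{RE}(Wp,Wq)\le2S(Wp,Wq)/m(W)$, which proves the upper bound.

*Lower bound.* We first find a set $B$ of inputs and an input $x\notin B$ such that $W_x/W1_B$ is non-constant on $Y=\{W1_B>0\}$.

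Since $W$ is not lossless, there are $x\ne x'$ for which $W_x$ and $W_{x'}$ have overlapping supports. If either is not proportional to the other on the support of that other, a singleton $B$ will do. Otherwise their supports coincide and $W_x=W_{x'}$. In that case choose $z$ with $W_z\ne W_x$, and take $B=\{x',z\}$. Constancy of $W_x/(W_x+W_z)$ on $Y$ would force $W_z=W_x$, so this choice works.

Now put $q_\epsilon=1_B+\epsilon1_{B^c}$ and $p_\epsilon=q_\epsilon+\epsilon1_{\{x\}}$. The ratios $p_\epsilon/q_\epsilon$ and $Wp_\epsilon/Wq_\epsilon$ lie in $[1,2]$. We apply (8) at the input and at the output.

At the input, the log-ratio vanishes except at $x$, which has $\pi_\xi$-mass $O(\epsilon^\alpha)$. Hence $\mathcal{RE}(p_\epsilon,q_\epsilon)=O(\epsilon^\alpha)$.

At the output, each point of $Y$ has $\pi_\xi$-mass bounded away from zero, and the log-ratio on $Y$ is $\epsilon W_x/W1_B+O(\epsilon^2)$. Hence $\mathcal{RE}(Wp_\epsilon,Wq_\epsilon)\ge c'\epsilon^2$ for some $c'>0$ and all small ε. Taking ε to be a small multiple of $\tau^{1/\alpha}$ proves the lower bound.

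The final assertion follows from item 3 of Theorem 3 and Proposition 1. □

**Remark 2.** *The exponent $2/\alpha$ is the Hölder exponent of the Mazur map from the unit sphere of $L_2$ to that of $L_\alpha$ ([21], Chapter 9). Theorem 5 shows that every finite channel other than the two trivial types incurs this loss.*

For $\alpha>2$, then, a nearly constant channel can still have an infinite coefficient. The opposite holds for $\alpha\le2$.

**Corollary 1.** *Let $\alpha\le2$ and $\beta\in\mathbb R$. Given a finite channel $W$, let $W^\delta$ apply $W$ with probability δ and otherwise produce a uniformly distributed output. Then $\eta_{\alpha,\beta}(W^\delta)=O(\delta^2)$, so $W^\delta$ satisfies the DPI for small δ.*

**Proof.** By (8), $\mathcal{RE}(p,q)\asymp\|p-q\|^2$ on compact subsets of the open simplex. For $\delta\le1/2$ and all positive probability vectors, it follows that

$$\mathcal{RE}(W^\delta p,W^\delta q)\le c_1\delta^2\|p-q\|^2.$$

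Let $V$ be the channel that averages the input distribution with the uniform one. The same comparison and Theorem 1 give $\|p-q\|^2\le c_2\mathcal{RE}(Vp,Vq)\le c_3\mathcal{RE}(p,q)$. □

### 4.2. Binary Symmetric Channels

The region $\mathbb D$ arose above from a convexity condition. It also answers a question about the DPI without any correction factor.

**Theorem 6** (Binary Symmetric Channels)**.** *Every binary symmetric channel satisfies the DPI for $\mathcal{RE}_{\alpha,\beta}$ if and only if $(\alpha,\beta)\in\mathbb D$.*

**Proof.** Write $p=(e^s,e^{-s})$, $q=(e^t,e^{-t})$, $u=\beta s+\gamma t$ and $\delta=s-t$. Then

$$\mathcal{RE}(p,q)=F(s,t)=\frac{\log\cosh\alpha s}{\gamma}+\frac{\log\cosh\alpha t}{\beta}-\frac{\alpha\log\cosh u}{\beta\gamma}.$$

Put $k_b(\delta)=\sinh(b\delta)/b$, with $k_0(\delta)=\delta$. The subtraction formula for $\tanh$ gives

$$\partial_sF=\frac{\alpha\,k_\gamma(\delta)}{\cosh\alpha s\,\cosh u},\qquad \partial_tF=-\frac{\alpha\,k_\beta(\delta)}{\cosh\alpha t\,\cosh u}.$$

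These formulas remain valid in the limiting cases $\beta\gamma=0$.

Up to relabelling the outputs, the non-constant binary symmetric channels form the semigroup with crossover probabilities $(1-e^{-2\tau})/2$, $\tau\ge0$. This semigroup multiplies $\tanh s$ by $e^{-2\tau}$, so that $\dot s=-\sinh2s$, and likewise for $t$. Put $h(s)=\sinh2s/\cosh\alpha s$. The DPI holds throughout the semigroup exactly when $\dot F\le0$ everywhere, that is, when

$$k_\gamma(\delta)\,h(s)\ge k_\beta(\delta)\,h(t)\quad\text{for all }s,t.\tag{16}$$

By the symmetry $(s,t)\mapsto(-s,-t)$, we may take $\delta>0$. Inequality (16) is trivial if $t\le0\le s$. The cases $0<t<s$ and $t<s<0$ together are equivalent to

$$\left|\log\frac{k_\beta(\delta)}{k_\gamma(\delta)}\right|\le\inf_{z>0}\log\frac{h(z+\delta)}{h(z)}=(2-\alpha)\delta.\tag{17}$$

The equality holds because $(\log h)'(z)=2\coth2z-\alpha\tanh\alpha z$ decreases to $2-\alpha$.

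The left side of (17) is $|\ell(|\beta|\delta)-\ell(|\gamma|\delta)|$, where $\ell(z)=\log(\sinh z/z)$. We have $0\le\ell'<1$ and $\ell(z)/z\to1$ as $z\to\infty$. Hence (17) holds for all $\delta>0$ if and only if

$$\alpha+\big||\beta|-|\gamma|\big|\le2.$$

For $0\le\beta\le\alpha$ this reads $\max(\beta,\gamma)\le1$. For all other β it reads $\alpha\le1$. Together these conditions describe $\mathbb D$. □

### 4.3. Repeated Use of a Channel

Corollary 1 and Theorem 6 show that a single use of a channel can do much better than the factor $\kappa_\alpha(W)$. This advantage disappears under repetition. The input distributions below are arbitrary positive distributions on the product alphabet.

**Theorem 7** (Exact Growth Rate)**.** *Let $0<\alpha\le2$ and $\beta\in\mathbb R$, and let $W$ be a non-constant finite channel. Then*

$$\lim_{n\to\infty}\frac1n\log\eta_{\alpha,\beta}(W^{\otimes n})=\log\kappa_\alpha(W).$$

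**Proof.** Theorem 1 and Proposition 1 give $\eta_{\alpha,\beta}(W^{\otimes n})\le C_{\alpha,\beta}\,\kappa_\alpha(W)^n$.

For the lower bound, take positive vectors $u,v$ such that $Wu$ and $Wv$ are not proportional. Such pairs are dense, because $W$ has rank at least two. So $G_W(v)/G_W(u)$ can be made arbitrarily close to $\kappa_\alpha(W)$. Scale the vectors so that $N(Wu)=N(Wv)=1$, and set

$$q_n=u^{\otimes n}+v^{\otimes n},\qquad p_n=u^{\otimes n}+2v^{\otimes n}.$$

The ratio $p_n/q_n$ lies in $[1,2]$. On this interval $\phi_\beta(t)\le c(t-1)^2\le c(t-1)^\alpha$. Also $r_{p_n,q_n}\ge u^{\otimes n}$. Lemma 1 therefore gives

$$\mathcal{RE}(p_n,q_n)\le c\,\frac{N(v)^n}{N(u)^n}=c\left(\frac{G_W(u)}{G_W(v)}\right)^n.\tag{18}$$

At the output, put $U=(Wu)^{\otimes n}$ and $V=(Wv)^{\otimes n}$. Then $U^\alpha$ and $V^\alpha$ are $n$-fold products of two distinct positive probability vectors. By the law of large numbers, $V/(U+V)$ tends to $0$ in probability under the first, and to $1$ under the second.

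Let $H$ be homogeneous of degree α and continuous on the closed quadrant minus the origin. We can write

$$H(U,V)=(U^\alpha+V^\alpha)\,\widetilde H\!\left(\frac{V}{U+V}\right)$$

with $\widetilde H$ continuous on $[0,1]$. It follows that $\sum H(U,V)\to H(1,0)+H(0,1)$.

Every sum defining $\mathcal{RE}(U+2V,U+V)$ has this form. The output divergence thus tends to $\mathcal{RE}((1,2),(1,1))$, which is positive. Comparison with (18) proves the lower bound. □

**Corollary 2.** *Let $\alpha\ne1$ and $\beta\in\mathbb R$. All powers of a finite channel $W$ satisfy the DPI if and only if $W$ is constant, or lossless and balanced.*

**Proof.** Both types are preserved by taking powers, and both satisfy the DPI. Necessity follows from Theorem 5 when $\alpha>2$, and from Theorem 7 and Proposition 1 when $\alpha\le2$. □

**Example 1.** *Take $(\alpha,\beta)=(2,1)$ and the binary symmetric channel with crossover probability $0.1$. By Theorem 6, one use never increases the divergence. By Proposition 1, however, $\kappa_2=1/0.82$. So $n$ uses can multiply the divergence by $(1/0.82)^ne^{o(n)}$.*

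## 5. Statistical Applications

### 5.1. Grouped Data

Pooling cells is routine in the analysis of discrete data. Suppose that each group contains at most $k$ cells and that $(\alpha,\beta)\in\mathbb D$. For a positive true density $g$ and positive model densities $f_\theta$, Theorem 3 gives

$$\inf_\theta\mathcal{RE}_{\alpha,\beta}(Wg,Wf_\theta)\le k^{|1-\alpha|}\inf_\theta\mathcal{RE}_{\alpha,\beta}(g,f_\theta).$$

Pooling therefore inflates the measured lack of fit by a factor that does not depend on the number of groups. All the tuning parameters recommended in ([6], Section 5.2) belong to $\mathbb D$. If seven cells are pooled, the factor is $7^{0.1}\approx1.21$ at $\alpha=0.9$ and $\sqrt7\approx2.65$ at $\alpha=1.5$.

### 5.2. Smoothed Models

For continuous data, ([6], Section 5.1) suggests the technique of [22], in which both the data and the model are convolved with a kernel density $k$. For $\alpha\ge1$, Young's inequality gives $M(W)\le1$. Hence, for admissible $g,f$ and $(\alpha,\beta)\in\mathbb D$ with $\alpha\ge1$,

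$$\mathcal{RE}_{\alpha,\beta}(g*k,f*k)\le\frac{N(r_{g,f})}{N(r_{g,f}*k)}\,\mathcal{RE}_{\alpha,\beta}(g,f).$$

The factor tends to one as the bandwidth tends to zero. For example, let $g$ and $f$ be univariate normal, so that $r_{g,f}$ is proportional to a normal density with some variance $\sigma^2$. A normal kernel of variance $h^2$ then gives the factor $(1+h^2/\sigma^2)^{(\alpha-1)/2}$. For $\alpha<1$, convolution is not bounded on $L_\alpha$, and Theorem 1 does not apply.

### 5.3. A Measure of Dependence

Lapidoth and Pfister [14] introduced

$$K_\alpha(X;Y)=\inf_{Q_X,Q_Y}\mathcal{RE}_{\alpha,1}(P_{XY},Q_X\times Q_Y)$$

in connection with distributed task encoding, and observed that it violates the DPI. Let $P_{XY}$ be positive on a finite alphabet, and let $Z$ be obtained from $Y$ through a finite channel $W$. The channel $\mathrm{id}\otimes W$ preserves product distributions and has the same $\kappa_\alpha$ as $W$. Since $(\alpha,1)\in\mathbb D$ for every $\alpha\le2$, Theorem 1 gives

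$$K_\alpha(X;Z)\le\kappa_\alpha(W)\,K_\alpha(X;Y),\qquad 0<\alpha\le2.$$

## 6. Conclusions

For positive densities and $\alpha\le2$, the amount by which an $L_\alpha$-bounded channel can increase the relative (α, β)-entropy is controlled by the range of its Rényi entropy gain. For non-constant finite channels, this range gives the exact exponential rate under repeated use. The two tuning parameters play different roles. The parameter α determines the rate and the threshold beyond which no linear bound exists. The parameter β determines the best constant, and whether all binary symmetric channels contract the divergence.

For $\alpha>2$ we have described all finite channels that satisfy the DPI. For $\alpha\le2$ with $\alpha\ne1$, we have described those that satisfy it at every block length. A formula for $\eta_{\alpha,\beta}(W)$ for a single use of a general channel remains open in this range.

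**Abbreviations**

DPI: Data Processing Inequality
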